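# Exact Adaptive Density Estimation and Minimax Rates in the Pile-up Model with Measurement Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate a density from minima of a random number $N$ of noisy variables. The adaptive estimator of Comte and Rebafka for this problem has a risk bound with a logarithmic loss. Under their assumptions we prove an oracle inequality with no logarithm and with leading constant arbitrarily close to one. For regular noise we find the exact asymptotic minimax risk on Sobolev balls, and an average of penalized estimators attains it adaptively. These results require $\mathbb P(N=1)>0$. When this condition fails and the noise is a sum of exponential variables, we determine the minimax rate, logarithmic factors included. It takes four different forms, according to the smallest possible value of $N$.

## 1 Introduction

The subject of this paper is the estimation of a density $f_Y$ from $n$ independent copies of
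$$Z=\min\{Y_1+\eta_1,\dots,Y_N+\eta_N\},$$
where the $Y_i$ have density $f_Y$, and the laws of the errors $\eta_i$ and of the integer $N$ are known. The model describes time-correlated single-photon counting. There a laser pulse produces $N$ photons, the instrument delays each of them, and only the first arrival is recorded.

Comte and Rebafka (2010) built Fourier cut-off estimators for this model from weighted order statistics. Suppose that $f_Y$ has Sobolev smoothness $a$ and that the noise is ordinary smooth of order $\gamma$. Their best cut-off then gives the rate $n^{-2a/(2a+2\gamma+1)}$. Their main result, Theorem 3.1, selects the cut-off from the data. Its penalty contains a factor $\ln n$, so the resulting rate is $(\ln n/n)^{2a/(2a+2\gamma+1)}$. The leading constant is unspecified and no lower bound is given. All our comparisons are with the arXiv text of that paper.

We improve this theorem in three ways.

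1. Under the same assumptions, we remove the logarithm from the penalty and from the remainder. The penalty is explicit and the leading constant is $1+\varepsilon$.
2. For regular noise, we show that the resulting procedure attains the exact minimax constant on every Sobolev ball. Asymptotically, pile-up divides the sample size by an explicit number $W$.
3. We treat the laws with $\mathbb P(N=1)=0$, which those assumptions exclude. For sums of exponential errors we obtain matching upper and lower bounds.

Later work on pile-up includes Navarro, Chesneau and Fadili (2012) and Comte and Rebafka (2016), which concern data without measurement errors. For deconvolution without pile-up, see Fan (1991) for rates and Comte, Rozenholc and Taupin (2006) for model selection. Exact constants go back to Pinsker (1980). For directly observed densities on the line, see Schipper (1996) and Efromovich (2008). Our selection rule is an instance of unbiased risk estimation over monotone filters (Beran and Dümbgen, 1998; Cavalier et al., 2002), and it is related to the stacking of nested models (Chen, Klusowski and Tan, 2023). We know of no earlier exact constant for pile-up with noise, and of no earlier version of the rates in item 3.

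Section 2 presents the estimator and the oracle inequality, and Section 3 gives the minimax results. Section 4 draws a consequence for the choice of the laser intensity. The proofs are in Section 5.

## 2 Adaptive Estimator for the Pile-up Model with Measurement Errors

### 2.1 The model

The variables $N,Y_1,\eta_1,Y_2,\eta_2,\dots$ are independent. The $Y_i$ and $\eta_i$ have densities $f_Y$ and $f_\eta$ supported in $\mathbb R_+$. Throughout, $N\ge1$ and $\mathbb E N^2<\infty$. Put
$$M(s)=\mathbb E s^N,\qquad H=M^{-1},\qquad k=\min\{j:\mathbb P(N=j)>0\}.$$
Let $f_X$ and $S$ be the density and the survival function of $X=Y+\eta$. The distribution function $G$ of $Z$ satisfies $1-G=M(S)$. With $w(u)=H'(1-u)$, it follows that
$$\mathbb E\,h(X)=\mathbb E[h(Z)\,w(G(Z))]\tag{1}$$
for bounded $h$. If $k=1$, there are constants such that
$$0<w_0\le w\le w_1,\qquad |w(x)-w(y)|\le c_w|x-y|.\tag{2}$$
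In that case we set
$$W=\int_0^1w^2(u)\,du=\int_0^1\frac{ds}{M'(s)}\ge1.$$
If $k\ge2$, this integral is infinite.

We write $h^*(u)=\int e^{-iux}h(x)\,dx$, and $\|\cdot\|$ is the norm of $\mathbb L^2(\mathbb R)$. The noise is ordinary smooth of order $\gamma$:
$$c_0(1+u^2)^{-\gamma}\le|f_\eta^*(u)|^2\le C_0(1+u^2)^{-\gamma}.\tag{3}$$
Since $\eta$ has a density, $\gamma>0$. We put $b=2\gamma+1$ and $\alpha=\min(\gamma,1/2)$.

**Main example.** If $N$ is Poisson with parameter $\mu$, conditioned to be positive, then $k=1$ and $W=(e^\mu-1)(1-e^{-\mu})/\mu^2$.

### 2.2 Cut-off estimators and their averages

Let $Z_{(1)}<\dots<Z_{(n)}$ be the ordered observations. The estimator $\bar f_m$ of Comte and Rebafka and its target $f_{Y,m}$ are defined by
$$\bar f_m^*(u)=\frac{\mathbf 1_{|u|\le\pi m}}{nf_\eta^*(u)}\sum_{i=1}^nw(i/n)e^{-iuZ_{(i)}},\qquad f_{Y,m}^*(u)=f_Y^*(u)\mathbf 1_{|u|\le\pi m}.$$
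Set
$$\Delta_\eta(m)=\frac1{2\pi}\int_{-\pi m}^{\pi m}\frac{du}{|f_\eta^*(u)|^2},\qquad v(m)=\frac{W\Delta_\eta(m)}n,\qquad B(m)=\|f_Y-f_{Y,m}\|^2.$$
We keep their collection $\mathcal M_n=\{m\in\mathbb N^*:\Delta_\eta(m)\le n\}$, assumed nonempty. It is contained in $\{1,\dots,n\}$.

Let $\mathcal M_n^K$ be the set of sequences $\mathbf m=(m_1\ge\dots\ge m_K)$ in $\mathcal M_n$. The average $\bar f_{\mathbf m}=K^{-1}\sum_j\bar f_{m_j}$ corresponds to the filter $\lambda_{\mathbf m}(u)=K^{-1}\sum_j\mathbf 1_{|u|\le\pi m_j}$. Its bias–variance benchmark is
$$R(\mathbf m)=\frac1{2\pi}\int\Big((1-\lambda_{\mathbf m})^2|f_Y^*|^2+\frac{W\lambda_{\mathbf m}^2}{n|f_\eta^*|^2}\Big)du.$$

### 2.3 Model selection

For $j=1,\dots,K$ let $\kappa_j=2K/(2K-2j+1)$, and define
$$\hat m_j\in\arg\min_{m\in\mathcal M_n}\big\{-\|\bar f_m\|^2+\kappa_jv(m)\big\},\qquad \hat f_K=\frac1K\sum_{j=1}^K\bar f_{\hat m_j}.$$

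**Theorem 2.1.** *Assume (2), (3) and $f_Y\in\mathbb L^2(\mathbb R)$. For all $K\ge1$ and $0<\varepsilon\le1$,*
$$\mathbb E\|\hat f_K-f_Y\|^2\le(1+\varepsilon)\min_{\mathbf m\in\mathcal M_n^K}R(\mathbf m)+\frac Cn\Big(\frac K\varepsilon\Big)^{8b/\alpha}.$$
*The constant $C$ depends only on $\gamma$ and the constants in (2) and (3).*

For $K=1$ this is the estimator of Comte and Rebafka with the penalty $2W\Delta_\eta(m)/n$, and the theorem reads
$$\mathbb E\|\hat f_1-f_Y\|^2\le(1+\varepsilon)\min_{m\in\mathcal M_n}\Big\{B(m)+\frac{W\Delta_\eta(m)}n\Big\}+\frac{C_\varepsilon}n.$$
Their bound is
$$C\min_{m\in\mathcal M_n}\Big\{B(m)+\kappa'\big(W+\kappa''c_w^2\ln n\big)\frac{\Delta_\eta(m)}n\Big\}+C'\frac{\ln n}n.$$

**Remark 2.1.** The logarithm comes from replacing the weights $w(G(Z_{(i)}))$ by $w(i/n)$. Bounded one frequency at a time, the resulting error appears as large as the variance. We show that it is of smaller order once integrated over frequencies.

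## 3 Minimax Risk on Sobolev Spaces

Let $\|h\|_a^2=\int(1+u^2)^a|h^*(u)|^2du$. Denote by $\mathcal C(a,L)$ the set of probability densities supported in $\mathbb R_+$ with $\|f\|_a^2\le L$. The minimax risk is
$$\mathcal R_n(a,L)=\inf_{\tilde f}\sup_{f_Y\in\mathcal C(a,L)}\mathbb E\|\tilde f-f_Y\|^2,$$
where the infimum runs over all estimators based on $Z_1,\dots,Z_n$.

### 3.1 The exact constant when $k=1$

We call the noise *regular* if, in addition to (3), $f_\eta^*$ is continuously differentiable and
$$|(f_\eta^*)'|\le C_1|f_\eta^*|,\qquad |u|^\gamma|f_\eta^*(u)|\to A\quad\text{as }|u|\to\infty.\tag{4}$$
Gamma laws are regular. So are densities whose Fourier transform is rational without real zeros. Define
$$t_n=\Big(\frac{(a+b)(2a+b)LA^2}{2a}\cdot\frac nW\Big)^{1/(2a+b)},\qquad R_n^\star=\frac{2a+b}{2\pi b}\,L\,t_n^{-2a}.$$

**Theorem 3.1.** *Assume that $k=1$ and that the noise is regular. Let $K_n=\lceil\ln n\rceil$. For all $a,L>0$, as $n\to\infty$,*
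$$\sup_{f_Y\in\mathcal C(a,L)}\mathbb E\|\hat f_{K_n}-f_Y\|^2\ \sim\ \mathcal R_n(a,L)\ \sim\ R_n^\star.$$

The estimator $\hat f_{K_n}$ depends on neither $a$ nor $L$.

### 3.2 Rates of convergence when $k\ge2$

Here we assume that $\eta$ is a sum of $\gamma\in\mathbb N^*$ independent exponential variables with arbitrary rates. This covers both noise laws in the simulations of Comte and Rebafka (2010).

**Theorem 3.2.** *For such noise and all $a,L>0$, we have $\mathcal R_n(a,L)\asymp r_n$ as $n\to\infty$, where*
$$r_n=\begin{cases}(\ln n/n)^{2a/(2a+2\gamma+1)},&k=2,\\[2pt] n^{-2a/(3a+2\gamma+1)},&k=3,\\[2pt] (\ln^2n/n)^{2a/(4a+2\gamma+1)},&k=4,\\[2pt] n^{-2a/(ka+k/2+2\gamma-1)},&k\ge5.\end{cases}$$

For these errors, the usual deconvolution rate is therefore attainable if and only if $\mathbb P(N=1)>0$.

All four rates come from one formula. The region where $S\approx s$ has mass of order $s$ but contains only about $ns^k$ observations. At resolution $m$, the stochastic error is of order
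$$\Psi_n(m)=\sum_{s\in\{1,1/2,1/4,\dots\}}s^2\min(\omega_s^2,\omega_s,m),\qquad\omega_s^2=\frac{m^b}{ns^k}.\tag{5}$$
The term $\omega_s^2$ is the ordinary variance, and the term $m$ is the cost of discarding the region. The middle term is achieved by a nonlinear estimator that uses the positivity of $f_Y$.

**Remark 3.1.** That estimator, defined in Section 5.4, depends on $a$ and $L$. We do not prove an adaptive version of Theorem 3.2.

## 4 Application to Fluorescence Measurements

Rebafka, Roueff and Souloumiac (2011) argued from information bounds that a substantial pile-up effect is beneficial. Theorem 3.1 gives a nonparametric counterpart.

In the main example, a pulse yields an observation with probability $1-e^{-\mu}$, and $R_n^\star$ depends on $(n,\mu)$ only through $n/W$. The expected number of pulses needed to reach a given small minimax risk is thus asymptotically proportional to
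$$\frac W{1-e^{-\mu}}=\frac{e^\mu-1}{\mu^2}.$$
This function, familiar from dilution assays, is smallest at the positive root of $\mu=2(1-e^{-\mu})$, namely $\mu\approx1.594$. The optimum is the same for all $a$, all $L$ and all regular noise laws. It requires about 13 times fewer pulses than $\mu=0.05$.

## 5 Proofs

The letters $c,C$ denote positive constants that may change from line to line. Other notation introduced in a subsection is local to it.

### 5.1 Proof of Theorem 2.1

Write $|\cdot|_p$ for the norm of $\mathbb L^p(\mathbb P)$, and let $\hat G_n$ be the empirical distribution function. The inequality $\mathbb P(\sqrt n\|\hat G_n-G\|_\infty>x)\le2e^{-2x^2}$ (Massart, 1990) shows that $D_n=\|\hat G_n-G\|_\infty$ satisfies $|D_n|_p\le C_pn^{-1/2}$. We also use Rosenthal's inequality for martingale differences (Hall and Heyde, 1980, Theorem 2.12): for $p\ge2$,
$$\Big|\sum_id_i\Big|_p\le C_p\Big|\sum_i\mathbb E(d_i^2\mid\mathcal F_{i-1})\Big|_{p/2}^{1/2}+C_p\Big(\sum_i\mathbb E|d_i|^p\Big)^{1/p}.\tag{6}$$
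Put $\zeta_m=\bar f_m-f_{Y,m}$, $Q(m)=\|\zeta_m\|^2$ and $\ell(m)=\langle f_Y,\zeta_m\rangle$.

**Lemma 5.1.** *Let $p\ge4$ and $1\le m\le n$, and let $t$ be a deterministic real function with $\|t\|\le1$. Then*
$$\big|\langle t,\zeta_m\rangle^2\big|_p+\big|Q(m)-v(m)\big|_p\le C_p\,m^{b-\alpha/2}/n,$$
*where $C_p$ does not depend on $f_Y$.*

*Proof.* Define $g_m$ by $g_m^*=\mathbf 1_{[-\pi m,\pi m]}/f_\eta^*$, and put
$$\xi_j=w(G(Z_j))\,g_m(\cdot-Z_j)-f_{Y,m},\qquad\Sigma_j=\xi_1+\dots+\xi_j.$$
Then $\zeta_m=\Sigma_n/n+\rho_m$, where
$$\rho_m^*(u)=g_m^*(u)\,\frac1n\sum_j\epsilon_je^{-iuZ_j},\qquad\epsilon_j=w(\hat G_n(Z_j))-w(G(Z_j)).$$
We will use the bound $|f_X^*(u)|\le|f_\eta^*(u)|\le C(1+|u|)^{-\alpha}$.

*The error due to the weights.* We apply the classical majorant principle for exponential sums (Montgomery, 1994, Chapter 7). The function $q(u)=e^{-u^2/m^2}$ satisfies $q^*\ge0$, and $|\epsilon_j|\le(c_wD_n/w_0)\,w(G(Z_j))$. Hence
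$$\int q(u)\Big|\frac1n\sum_j\epsilon_je^{-iuZ_j}\Big|^2du=\frac1{n^2}\sum_{j,l}\epsilon_j\epsilon_l\,q^*(Z_j-Z_l)\le CD_n^2\int q|\phi_n|^2,$$
where $\phi_n(u)=n^{-1}\sum_jw(G(Z_j))e^{-iuZ_j}$. By (1) and Hoeffding's inequality, $|\phi_n(u)-f_X^*(u)|_{4p}\le Cn^{-1/2}$. Minkowski's inequality then gives
$$\Big|\int q|\phi_n|^2\Big|_{2p}\le C(m^{1-\alpha}+m/n)\le Cm^{1-\alpha}.$$
Since $|g_m^*|^2\le Cm^{2\gamma}q$, the Cauchy–Schwarz inequality yields
$$\big|\,\|\rho_m\|^2\big|_p\le Cm^{b-\alpha}/n.\tag{7}$$

*The linear term.* The $\xi_j$ are i.i.d. and centred, with
$$\|\xi_j\|^2\le Cm^b,\qquad\mathbb E\|\xi_j\|^2=W\Delta_\eta(m)-\|f_{Y,m}\|^2,\qquad\|f_{Y,m}\|^2\le m.$$
Let $T(z)=\langle t,g_m(\cdot-z)\rangle$. The Fourier transform of $T^2$ is supported in $[-2\pi m,2\pi m]$ and bounded by $\|T\|^2\le Cm^{2\gamma}$. Therefore
$$\mathbb E\langle t,\xi_j\rangle^2\le w_1\int T^2f_X\le Cm^{2\gamma}\int_{-2\pi m}^{2\pi m}|f_X^*|\le Cm^{b-\alpha}.\tag{8}$$
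Bernstein's inequality gives $|\langle t,\Sigma_n/n\rangle^2|_p\le C(m^{b-\alpha}/n+m^b/n^2)$. Together with (7) and $m\le n$, this bounds the first term of the lemma.

*The quadratic term.* Applying Hoeffding's inequality at each frequency and then Minkowski's inequality, we get $|\,\|\Sigma_j\|^2|_p\le Cnm^b$ for $j\le n$. Write
$$\|\Sigma_n\|^2=\sum_j\|\xi_j\|^2+2\sum_j\langle\xi_j,\Sigma_{j-1}\rangle.$$
The first sum is within $C\sqrt n\,m^b$ of its mean in $\mathbb L^p$. By (6) and (8), the $\mathbb L^p$ norm of the second is at most $C(nm^{b-\alpha/2}+n^{1/2+1/p}m^b)$. As $p\ge4$, $\alpha/2\le1/4$ and $m\le n$, we obtain
$$\big|\,\|\Sigma_n/n\|^2-v(m)\big|_p\le Cm^{b-\alpha/2}/n.$$
By (7), the same bound holds for $\|\rho_m\|^2$ and for $\|\rho_m\|\,\|\Sigma_n/n\|$. $\Box$

We now prove the theorem. For $m'<m$, let $t_{m',m}$ be $f_{Y,m}-f_{Y,m'}$ normalized to have norm one, or zero if this difference vanishes. Let $\Xi$ be the smallest number such that
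$$|Q(m)-v(m)|\le\frac{\Xi\,m^{b-\alpha/4}}n,\qquad\langle t_{m',m},\zeta_m\rangle^2\le\frac{\Xi\,m^{b-\alpha/4}}n$$
for all $m\le n$ and $m'<m$. Lemma 5.1 gives $\mathbb E\,\Xi^p\le C_p\sum_mm^{1-p\alpha/4}$. Taking $p$ large shows that every moment of $\Xi$ is bounded uniformly in $n$ and $f_Y$.

Fix $0<\delta\le1$ and recall that $v(m)\ge cm^b/n$. Treating separately the cases $\Xi m^{-\alpha/4}\le c\delta^2$ and $\Xi m^{-\alpha/4}>c\delta^2$, we find
$$\frac{\Xi\,m^{b-\alpha/4}}n\le\delta^2\big(v(m)+\Gamma\big),\qquad\Gamma=\frac Cn\Big(\frac\Xi{\delta^2}\Big)^{4b/\alpha}.$$
For $m'<m$ it follows that
$$|\ell(m)-\ell(m')|=|\langle f_{Y,m}-f_{Y,m'},\zeta_m\rangle|\le\delta\sqrt{B(m')\big(v(m)+\Gamma\big)}.$$
Let $m_0$ minimize $B+v$ on $\mathcal M_n$. Then, for every $m\in\mathcal M_n$,
$$|Q(m)-v(m)|\vee|\ell(m)-\ell(m_0)|\le\delta\big(B(m)+v(m)+\Gamma\big).\tag{9}$$

Put $c_j=(2K-2j+1)/K^2$ and $d_j=(2j-1)/K^2$. Each of these sequences sums to one and is bounded below by $K^{-2}$. Moreover $c_j+d_j=2/K=c_j\kappa_j$. For $\mathbf m\in\mathcal M_n^K$,
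$$\lambda_{\mathbf m}^2=\sum_jd_j\mathbf 1_{|u|\le\pi m_j},\qquad2\lambda_{\mathbf m}-\lambda_{\mathbf m}^2=\sum_jc_j\mathbf 1_{|u|\le\pi m_j}.$$
In particular $R(\mathbf m)=\sum_j[c_jB(m_j)+d_jv(m_j)]$.

Both $j\mapsto\kappa_j$ and $v$ are strictly increasing, so $\hat m_1\ge\dots\ge\hat m_K$. Thus $\hat{\mathbf m}$ belongs to $\mathcal M_n^K$, where it minimizes
$$U(\mathbf m)=\sum_jc_j\big[-\|\bar f_{m_j}\|^2+\kappa_jv(m_j)\big]+\|f_Y\|^2+2\ell(m_0).$$
Parseval's formula and the identity $\|\bar f_m\|^2=\|f_Y\|^2-B(m)+2\ell(m)+Q(m)$ give
$$U(\mathbf m)-R(\mathbf m)=-\sum_jc_j\big[(Q-v)(m_j)+2(\ell(m_j)-\ell(m_0))\big],$$
$$\|\bar f_{\mathbf m}-f_Y\|^2-R(\mathbf m)=\sum_j\big[d_j(Q-v)(m_j)-(c_j-d_j)(\ell(m_j)-\ell(m_0))\big].$$
By (9), both expressions are at most $\theta(R(\mathbf m)+\Gamma)$ in absolute value, where $\theta=6K\delta$. Choose $\delta$ so that $\theta=\varepsilon/5$. For every $\mathbf m\in\mathcal M_n^K$,
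$$\|\hat f_K-f_Y\|^2\le\frac{(1+\theta)^2}{1-\theta}\big(R(\mathbf m)+\Gamma\big)\le(1+\varepsilon)\big(R(\mathbf m)+\Gamma\big).$$
Taking expectations completes the proof. $\Box$

### 5.2 A reduction to ordinary deconvolution

Both lower bounds rest on the next lemma. Let $1=s_0>s_1>\dots>s_J=0$ and $\mu_j=s_{j-1}-s_j$. Consider independent random probability densities $p_j=p_j^0+h_j$ on $\mathbb R_+$, for $1\le j\le J$. Here $p_j^0$ is a fixed density with $\|p_j^0\|_a<\infty$, and $h_j$ takes its values in a finite-dimensional subspace of $C_c^\infty(0,\infty)$. Let $\mathcal B_j(\nu)$ be the Bayes risk for estimating $p_j$, in squared $\mathbb L^2$ norm, from $\nu$ i.i.d. observations with density $p_j*f_\eta$.

**Lemma 5.2.** *Suppose that $\sum_j\mu_j^2\|h_j\|^2\le\varrho$ almost surely. There are integer-valued random variables $\nu_j\ge0$ with $\mathbb E\nu_j=n\mu_jM'(s_{j-1})$ such that*
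$$\mathcal R_n(a,L)\ge\sum_j\mu_j^2\,\mathbb E\mathcal B_j(\nu_j)-4\varrho\,\mathbb P\Big(\sum_j\mu_j^2\|p_j\|_a^2\ge L\Big).$$

*Proof.* Fix $n$. We use the prior $f_D=\sum_j\mu_jp_j(\cdot-jD)$ and let $D\to\infty$.

For large $D$ the shifted $h_j$ have disjoint supports. Hence $f_D$ lies in a deterministic $\mathbb L^2$ ball of radius $\sqrt\varrho$. Projecting an estimator onto this ball does not increase its loss at $f_D$, and makes that loss at most $4\varrho$. The Bayes risk of the projected estimator is thus at most the maximal risk of the original estimator over $\mathcal C(a,L)$, plus $4\varrho\,\mathbb P(\|f_D\|_a^2>L)$. By the Riemann–Lebesgue lemma, $\|f_D\|_a^2\to\sum_j\mu_j^2\|p_j\|_a^2$. This accounts for the last term in the statement.

Generate each photon by drawing a label $j$ with probability $\mu_j$ and setting $X=jD+X'$, where $X'$ has density $p_j*f_\eta$. For each of the $n$ observations, reveal the smallest label present and the values $X'$ of all photons carrying that label. Let $Z'$ be the earliest arrival among the revealed photons. The joint law of the labels and the $X'$ does not depend on $D$, so $\mathbb P(Z_i'=Z_i\text{ for all }i)\to1$. Since the loss is bounded, replacing the $Z_i$ by the $Z_i'$ changes the Bayes risk by $o(1)$.

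Let $\nu_j$ be the total number of revealed photons with label $j$. A photon is one of these when its label is $j$ and the other $N-1$ labels are at least $j$. Hence
$$\mathbb E\nu_j=n\,\mathbb E[N\mu_js_{j-1}^{N-1}]=n\mu_jM'(s_{j-1}).$$
The labels are independent of $(p_j)$. Given the labels, the revealed values form $J$ independent deconvolution experiments of sizes $\nu_j$. The posterior mean of $f_D$ given the revealed data therefore has risk $\sum_j\mu_j^2\mathbb E\mathcal B_j(\nu_j)$. The $Z_i'$ are functions of these data, so no estimator based on them does better. $\Box$

### 5.3 Proof of Theorem 3.1

Write $t=t_n$. Direct integration gives
$$L=\frac{2W}{nA^2}\int_0^tu^{2a+2\gamma}\big((t/u)^a-1\big)du\tag{10}$$
and
$$\begin{aligned}R_n^\star&=\frac W{\pi nA^2}\int_0^tu^{2\gamma}\big(1-(u/t)^a\big)du\\&=\frac L{2\pi t^{2a}}+\frac W{\pi nA^2}\int_0^tu^{2\gamma}\big(1-(u/t)^a\big)^2du.\end{aligned}\tag{11}$$

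**Upper bound.** Apply Theorem 2.1 with $K=K_n$ and $\varepsilon=1/K_n$. The remainder is at most a power of $\ln n$ divided by $n$, which is $o(R_n^\star)$. Choose
$$m_j=\big\lceil(t/\pi)\big(1-(j-1)/K\big)^{1/a}\big\rceil.$$
These integers belong to $\mathcal M_n$ for large $n$. We have $\lambda_{\mathbf m}(u)\ge(1-|u/t|^a)_+$, so the bias part of $R(\mathbf m)$ is at most $L/(2\pi t^{2a})$ on $\mathcal C(a,L)$. Also, $\lambda_{\mathbf m}(tx)$ tends to $(1-|x|^a)_+$, and it vanishes for $|x|>2$ when $n$ is large. By (3), (4) and dominated convergence, the variance part is equivalent to the last term of (11). The maximal risk is therefore at most $(1+o(1))R_n^\star$.

**Lower bound.** Fix $0<\delta<1/10$ and $J\ge1$, and take $s_j=1-j/J$. The constants in the terms $O(\delta)$ below are absolute. Other constants may depend on $\delta$, on $J$ and, after Step 1, on the number $T$ chosen there.

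*Step 1: perturbations and their Fisher information.* Let $\chi$ be the convolution of $\mathbf 1_{[1,2]}$ with a smooth density supported in $[-\delta,\delta]$. Then $0\le\chi\le1$, $\sum_{i\in\mathbb Z}\chi(x+i)=1$ and $\|\chi\|^2\ge1-2\delta$. For $T\ge1$ and $l\in\mathbb Z\setminus\{0\}$, set
$$u_l=2\pi|l|/T,\qquad e_l(x)=T^{-1/2}\chi(x/T)e^{iu_lx}.$$
Put $\phi_l=\sqrt2\,\mathrm{Re}\,e_l$ for $l>0$ and $\phi_l=\sqrt2\,\mathrm{Im}\,e_l$ for $l<0$. Folding integrals onto $[0,T]$ shows that $\int\phi_l=0$ and proves the first of the inequalities
$$\Big\|\sum_lz_l\phi_l\Big\|^2\le\sum_lz_l^2,\qquad\sum_l\langle h,\phi_l\rangle^2\le\|h\|^2.\tag{12}$$
The second follows by duality.

Choose a smooth density $\rho$ supported in $\mathbb R_+$ such that $\|\rho\|_a<\infty$, $\rho\ge1-4\delta$ on $[1-2\delta,2+\delta]$, and $\rho(x)\ge c/(1+x^2)$ for $x\ge1-2\delta$. Let $p^0=T^{-1}\rho(\cdot/T)$, so that $\|p^0\|_a^2\le\|\rho\|_a^2/T$. As soon as $\mathbb P(\eta>\delta T)\le\delta$, we have
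$$p^0*f_\eta\ge\frac{1-5\delta}T\ \text{ on }\operatorname{supp}e_l,\qquad p^0*f_\eta(x)\ge\frac c{T(1+x^2/T^2)}\ \text{ for }x\ge(1-\delta)T.$$

The function $\vartheta_l=e_l*f_\eta-f_\eta^*(u_l)e_l$ is supported in $[(1-\delta)T,\infty)$, and
$$\vartheta_l^*(u_l+y)=T^{1/2}\chi^*(Ty)\big(f_\eta^*(u_l+y)-f_\eta^*(u_l)\big).$$
By (3) and (4), $|(f_\eta^*)'(u_l+y)|\le C|f_\eta^*(u_l)|(1+|y|)^\gamma$. Since $\chi^*$ is a Schwartz function, Parseval's formula applied to $\vartheta_l^*$ and to its derivative gives
$$\int(1+x^2/T^2)|\vartheta_l(x)|^2dx\le CT^{-2}|f_\eta^*(u_l)|^2,$$
with $C$ independent of $T$ and $l$. By (12), the real and imaginary parts of $\sqrt2f_\eta^*(u_l)e_l$ have norm at most $|f_\eta^*(u_l)|$. The triangle inequality now shows that, for $T$ large enough and all $l$,
$$\int\frac{(\phi_l*f_\eta)^2}{p^0*f_\eta}\le(1+O(\delta))\,T\,|f_\eta^*(u_l)|^2.\tag{13}$$
We fix such a $T$, large enough also that $\|p^0\|_a<\sqrt L-\sqrt{(1-\delta)L}$.

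*Step 2: the prior.* From now on $l$ runs over the $O(t)$ indices with $\delta t\le u_l<t$. Put
$$\sigma_{jl}^2=\frac{u_l^{2\gamma}}{nTA^2JM'(s_{j-1})},\qquad\tau_{jl}^2=\sigma_{jl}^2\big((t/u_l)^a-1\big)=O(t^{-2a-1}).$$
Then $\sum_j\sigma_{jl}^2=W_Ju_l^{2\gamma}/(nTA^2)$, where $W_J=J^{-1}\sum_j1/M'(s_{j-1})$. Note that $W_J\le W$ and that $W_J\to W$ as $J\to\infty$.

Let the $\xi_{jl}$ be i.i.d. with a symmetric, smooth, compactly supported density, of variance at most $1-\delta$ and Fisher information at most $1+2\delta$. A smoothly truncated Gaussian has these properties. Define
$$\tilde h_j=J\sum_l\tau_{jl}\xi_{jl}\phi_l,\qquad h_j=\tilde h_j\,\mathbf 1\{\|\tilde h_j\|_\infty\le\delta/(2T)\},\qquad p_j=p^0+h_j.$$
Each $p_j$ is a density, and $p_j\ge(1-\delta)p^0$.

Hoeffding's inequality gives $\mathbb P(|\tilde h_j(x)|>y)\le2\exp(-cy^2t^{2a})$. The function $\tilde h_j$ is supported in a fixed compact set, and $\|\tilde h_j'\|_\infty=O(t^2)$. A union bound over $O(t^3)$ grid points shows that $\|\tilde h_j\|_\infty\to0$ in probability.

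The rapid decay of $\chi^*$ gives, uniformly in $l$ and $l'$,
$$\|\phi_l\|^2\to\|\chi\|^2,\qquad\|\phi_l\|_a^2\le(2\pi+o(1))u_l^{2a},\qquad|\langle\phi_l,\phi_{l'}\rangle_a|\le\frac{Ct^{2a}}{(1+|u_l-u_{l'}|)^2}.$$
There are $T/\pi$ indices per unit of frequency. By (10), the mean of $J^{-2}\sum_j\|\tilde h_j\|_a^2$ is thus at most $(1-\delta)L+o(1)$. Its variance is at most
$$C\sum_{j,l,l'}\tau_{jl}^2\tau_{jl'}^2\langle\phi_l,\phi_{l'}\rangle_a^2=O(1/t).$$
By the choice of $T$, the probability in Lemma 5.2 tends to zero. By (12) we may take $\varrho=O(t^{-2a})$. The last term in Lemma 5.2 is therefore $o(R_n^\star)$.

*Step 3: the Bayes risk.* We use the van Trees inequality (Gill and Levit, 1995). In a regular one-parameter model with Fisher information at most $I$ per observation, and under a smooth compactly supported prior with information $I_0$, the quadratic Bayes risk from $\nu$ observations is at least $(\nu I+I_0)^{-1}$.

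By (12), $\mathcal B_j(\nu)$ is at least the sum over $l$ of the Bayes risks for $\langle h_j,\phi_l\rangle$. Fix $l$ and condition on the $\xi_{jl'}$ with $l'\ne l$. The $l$-th summand of $\tilde h_j$ tends to zero uniformly. So with probability $1-o(1)$, uniformly in $l$, the conditioning variables are such that $h_j=\tilde h_j$ for every possible value of $\xi_{jl}$.

On this event, $\langle h_j,\phi_l\rangle$ is an affine function of $\theta=J\tau_{jl}\xi_{jl}$ with slope $\|\phi_l\|^2$. The density $p_j*f_\eta$ is affine in $\theta$ and at least $(1-\delta)p^0*f_\eta$. By (13) and (4), for large $n$ and all $\nu\ge0$,
$$\mathcal B_j(\nu)\ge(1-O(\delta))\sum_l\big(\nu TA^2u_l^{-2\gamma}+(J\tau_{jl})^{-2}\big)^{-1}.$$
The right side is convex in $\nu$, and $\mathbb E\nu_j=nM'(s_{j-1})/J$. Lemma 5.2 and Jensen's inequality give
$$\mathcal R_n(a,L)\ge(1-O(\delta))\sum_{j,l}\big(\sigma_{jl}^{-2}+\tau_{jl}^{-2}\big)^{-1}-o(R_n^\star).$$
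The sum equals $\sum_{j,l}\sigma_{jl}^2(1-(u_l/t)^a)$, which is equivalent to
$$\frac{W_J}{\pi nA^2}\int_{\delta t}^tu^{2\gamma}\big(1-(u/t)^a\big)du.$$
Divide by $R_n^\star$ and use (11). Letting $n\to\infty$, then $\delta\to0$ and $J\to\infty$, completes the proof. $\Box$

### 5.4 Proof of Theorem 3.2

Constants now depend on $a$, $L$ and the laws of $N$ and $\eta$, and $n$ is large. We have $1/f_\eta^*(u)=P(iu)$, where $P(z)=\prod_{j=1}^\gamma(1+z/\theta_j)$ and the $\theta_j$ are the rates of the exponential summands. In particular $b\ge3$. On $(0,1]$,
$$M(s)\asymp s^k,\qquad M'(s)\asymp s^{k-1},\qquad M''(s)\le Cs^{k-2}.$$
Consequently
$$H'(z)\asymp H(z)/z,\qquad|H''(z)|\le CH'(z)/z.\tag{14}$$

Put $m_*=r_n^{-1/(2a)}$. Both $m_*$ and $n/m_*^b$ grow at least like a positive power of $n$. Split the sum (5) at the points where $\omega_s=1$ and $\omega_s=m$. The terms in the three ranges are $(m^b/n)s^{2-k}$, $(m^b/n)^{1/2}s^{2-k/2}$ and $ms^2$. Summing these geometric sequences at $m=m_*$ gives
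$$\Psi_n(m)\asymp\begin{cases}m^b\ln n/n,&k=2,\\(m^b/n)^{2/3},&k=3,\\(m^b/n)^{1/2}\ln n,&k=4,\\m\,(m^{b-2}/n)^{2/k},&k\ge5.\end{cases}$$
In each case $\Psi_n(m_*)\asymp m_*^{-2a}=r_n$. It also follows from (5) that
$$z^b\,\Psi_n(m)\le\Psi_n(zm)\le\Psi_n(m)\qquad(0<z\le1).\tag{15}$$

**Lower bound.** Let $\bar s$ be a small dyadic constant and let $m=\lfloor zm_*\rfloor$, where $z$ is a small constant. Call a dyadic $s$ *active* if $s\le\bar s$ and $\omega_s\le m$. In Lemma 5.2, use the intervals $(s/2,s]$ with $s$ active, together with the two remaining end intervals of $(0,1]$. To the end intervals assign a fixed density with $\|\cdot\|_a^2\le L/4$.

Fix a density $\rho\in C_c^\infty(-1,2)$ with $\rho\ge1/4$ on $[0,1]$, and a nonzero $\psi\in C_c^\infty(0,1)$ with $\int\psi=0$. For an active $s$, let $d=\lceil m/(\omega_s\vee1)\rceil\le m$. For $0\le l<d$ put
$$\psi_l(x)=m^{-\gamma}\psi(m(x-4)-l),\qquad\phi_l=P(\partial)\psi_l,$$
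where $\partial$ denotes differentiation. The $\phi_l$ have disjoint supports in $[4,4+d/m]$, and
$$\phi_l*f_\eta=\psi_l,\qquad\int\phi_l=0,\qquad\|\phi_l\|_\infty\le C,\qquad\|\phi_l\|^2\asymp1/m.$$
With independent random signs $\xi_l$, define
$$p_s(x)=\frac12\rho(x-1)+\frac m{2d}\,\rho\Big(\frac md(x-4)\Big)+\epsilon\,\omega_s\sum_l\xi_l\phi_l(x).$$
The second term is at least $(\omega_s\vee1)/16$ on $[4,4+d/m]$. For a small constant $\epsilon$ it dominates the third term, so $p_s$ is a density. The first term then ensures that $p_s*f_\eta\ge c$ on $[4,5]$.

Two sign vectors that differ in one coordinate give densities $p_s*f_\eta$ whose $\chi^2$ divergence is at most $C\epsilon^2\omega_s^2m^{-b}$. On the other hand $\mathbb E\nu_s\le Cns^k=Cm^b/\omega_s^2$, and $\nu_s\le2\mathbb E\nu_s$ with probability at least $1/2$. For such sample sizes and small $\epsilon$, the two sample laws are at total variation distance at most $1/2$. Assouad's argument, which tests each sign given the others, yields
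$$\mathbb E\mathcal B_s(\nu_s)\ge c\,\omega_s^2d/m\ge c\min(\omega_s^2,\omega_s).$$

It remains to check the Sobolev constraint. Disjointness of the supports gives $\|\sum_l\xi_l\phi_l\|_a^2\le Cm^{2a}d/m$ for integer $a$, and interpolation extends this to all $a$. The squared Sobolev norm of the second term of $p_s$ is at most $C(\omega_s\vee1)^{2a+1}$. As $\omega_s\le m$,
$$\|p_s\|_a^2\le C\big(1+m^{2a}\min(\omega_s^2,\omega_s)\big).$$
By (15), the sum $\sum_j\mu_j^2\|p_j\|_a^2$ in Lemma 5.2 is at most
$$L/4+C\bar s^2+Cm^{2a}\Psi_n(m)\le L/4+C\bar s^2+Cz^{2a}.$$
This is less than $L$ when $\bar s$ and $z$ are small.

Lemma 5.2 now bounds $\mathcal R_n(a,L)$ below by a constant times the active part of (5). The finitely many terms with $s>\bar s$ are comparable to the first active term. The terms with $\omega_s>m$ sum to at most a constant times the last active term. Hence $\mathcal R_n(a,L)\ge c\Psi_n(m)\ge cr_n$.

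**Upper bound.**

*Step 1: the estimator.* Take $m=m_*$ and $J=\lfloor\frac12\log_2m\rfloor$, and put $h_j=2^j/m$ for $0\le j\le J$. Let $V=1-G$, $\hat V=1-\hat G_n$ and $\hat S=H(\hat V)$. For $\varphi\in C_c^\infty(\mathbb R)$, integration by parts gives
$$\int\varphi f_Y=\mathbb E\big[(P(-\partial)\varphi)(X)\big]=\int(P(-\partial)\varphi)'\,S.\tag{16}$$
Choose a smooth kernel $\mathcal K$ supported in $[-1/2,1/2]$ with $|1-\mathcal K^*(u)|\le C|u|^a$. Choose also a smooth $\chi$ with $\mathbf 1_{[-1/2,1/2]}\le\chi\le\mathbf 1_{[-1,1]}$. Define
$$f_m(x)=m\int\mathcal K(m(y-x))f_Y(y)\,dy,\qquad q_j(x)=m\int\chi\Big(\frac{y-x}{h_j}\Big)f_Y(y)\,dy.$$
Let $\tilde f_m(x)$ and $\hat q_j(x)$ be the estimators obtained by replacing $S$ with $\hat S$ in (16). Put
$$\omega(x)=\big(m^b/(nV(x))\big)^{1/2},\qquad\sigma(x)=S(x)\,\omega(x),$$
and define $\hat\omega,\hat\sigma$ in the same way from $\hat V,\hat S$. A point $x$ is *kept* if one of the following holds:

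- $\hat\omega(x)\le1$;
- $\hat\omega(x)\le m$, and $\hat q_j(x)\ge\hat\sigma(x)$ for all $0\le j\le J$.

All other points are *discarded*. Testing at every coarser scale, in the spirit of tree-structured wavelet thresholding, avoids a logarithm in the threshold.

Let $\check f$ equal $\tilde f_m$ at kept points and zero elsewhere. The estimator is the projection of $\check f$ onto the ball $\{\|f\|^2\le L\}$, which contains $\mathcal C(a,L)$.

Let $\Omega$ be the event that, for all $x$,
$$|\hat V(x)-V(x)|\le C\big(\sqrt{V(x)\ln n/n}+\ln n/n\big).$$
Bernstein's inequality at the points where $V=i/n$, together with monotonicity, gives $\mathbb P(\Omega^c)\le1/n$ for a suitable $C$. The loss is at most $4L$, and $\|f_m-f_Y\|^2\le Cm^{-2a}$. It therefore suffices to prove that, for each dyadic $s$ and $I_s=\{x:s/2<S(x)\le s\}$,
$$\mathbb E\Big[\mathbf 1_\Omega\int_{I_s}(\check f-f_m)^2\Big]\le Cs^2\min(\omega_s^2,\omega_s,m).\tag{17}$$
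Note that $\omega\asymp\omega_s$ and $\sigma\asymp s\omega_s$ on $I_s$.

*Step 2: deterministic bounds.* Since $X$ has an independent exponential summand, $f_X\le\theta_1S$. Hence $S$ and $V$ vary by bounded factors over unit distances. Put
$$\beta_j(x)=\frac{\mathbb P(|X-x|\le h_j)}{h_jS(x)}.$$
Using $f_Y\ge0$, the inequality $\mathbb P(Y>y)\le S(y)$ and Fubini's theorem, we obtain
$$\begin{gathered}\beta_j\le C,\qquad\int_{I_s}\beta_j\le C,\qquad\int_{I_s}q_j\le C2^js,\\|f_m|\le Cq_0\le CmS,\qquad q_0\le q_1\le\dots\le q_J.\end{gathered}\tag{18}$$

*Step 3: stochastic bounds.* If $\omega(x)>2m$, then $nV(x)<m^{b-2}/4$. On $\Omega$ this forces $\hat\omega(x)>m$, so $x$ is discarded.

Now suppose that $\omega(x)\le2m$, so that $\nu:=nV(x)\ge m/4$. On $\Omega$ we have $\hat V/V=1+O(\sqrt{\ln n/\nu})$ throughout $[x-1,x+1]$. In particular, $\hat\omega/\omega$ and $\hat\sigma/\sigma$ lie in $[1/2,2]$ at $x$. Put
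$$e=(\tilde f_m-f_m)\mathbf 1_\Omega,\qquad e_j=(\hat q_j-q_j)\mathbf 1_\Omega.$$
We claim that, at such points and for $p\in\{2,6\}$,
$$\mathbb E|e|^p\le C\sigma^p\beta_0,\qquad\mathbb E|e_j|^p\le C(\sigma2^{-j/2})^p\beta_j.\tag{19}$$

To prove this, let $D=\hat S-S$ and $|y-x|\le h_j$. Put $z=|V(x)-V(y)|$ and $\hat z=|\hat V(x)-\hat V(y)|$. Then $n\hat z$ is binomial with mean $nz\le C\nu h_j\beta_j(x)$. We have
$$|S(x)-S(y)|=z\int_0^1H'\big((1-\tau)V(x)+\tau V(y)\big)\,d\tau,$$
and the same identity holds with hats. By (14), on $\Omega$,
$$|D(y)-D(x)|\le C\,\frac{S(x)}{V(x)}\Big(|\hat z-z|+z\sqrt{\ln n/\nu}\Big).$$
Inequality (6) gives $\mathbb E|n\hat z-nz|^p\le C((nz)^{p/2}+nz)$. Since $\nu h_j\ge1/4$, $\beta_j\le C$ and $h_j\ln n\le1$, we conclude that
$$\mathbb E\big[|D(y)-D(x)|^p\mathbf 1_\Omega\big]\le C\beta_j(x)\,S(x)^p\,(h_j/\nu)^{p/2}.$$
For the test function defining $q_j(x)$, the function $(P(-\partial)\varphi)'$ has integral zero, support in $[x-h_j,x+h_j]$, and $\mathbb L^1$ norm at most $Cmh_j^{-\gamma}$. By Minkowski's inequality,
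$$\mathbb E|e_j|^p\le C\beta_j\big(mh_j^{1/2-\gamma}S\,\nu^{-1/2}\big)^p=C\beta_j\big(\sigma2^{-j(\gamma-1/2)}\big)^p.$$
As $\gamma\ge1$, this proves the second bound in (19). The first is the same computation with $j=0$.

*Step 4: discarded points.* We work on $\Omega$ and within $I_s$. No point with $\omega\le1/2$ is discarded. By (18), the points with $\omega>m/2$ contribute at most $\int_{I_s}f_m^2\le Cms^2$.

Suppose that $1/2<\omega(x)\le m/2$. If $x$ is discarded, then $\hat q_j<2\sigma$ for some $j$. If $q_0\le4\sigma$, then $f_m^2\le C\sigma q_0$. If $q_0>4\sigma$, discarding $x$ forces $|e_j|\ge q_0/2$ for some $j$, so by (19) the expected squared error is at most
$$C\sum_j\mathbb Ee_j^2\le C\sigma^2\le C\sigma q_0.$$
These points thus contribute at most $C\int_{I_s}\sigma q_0\le Cs^2\omega_s$.

*Step 5: kept points.* By (18) and (19), the points with $\omega\le2$ contribute at most $Cs^2\omega_s^2$.

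It remains to consider the points of $I_s$ with $2<\omega\le2m$. Let $A_j$ be the set of those at which $q_j>\sigma/4$. These sets increase with $j$, and by (18) their Lebesgue measures are at most $C2^j/\omega_s$. The set $A_0$ therefore contributes at most $Cs^2\omega_s$.

At a kept point outside $A_j$ we have $\hat q_j\ge\sigma/2$, hence $e_j\ge\sigma/4$. Hölder's inequality and (19) give, outside $A_j$,
$$\mathbb E[e^2\mathbf 1_{\rm kept}]\le(4/\sigma)^4\,\mathbb E[e^2e_j^4]\le C\sigma^2\,4^{-j}(\beta_0+\beta_j).$$
The sets $A_{j+1}\setminus A_j$ together contribute at most
$$Cs^2\omega_s^2\sum_j4^{-j}\,2^j/\omega_s\le Cs^2\omega_s.$$
By (18), the points outside $A_J$ contribute at most $Cs^2\omega_s^24^{-J}\le Cs^2\omega_s^2/m\le Cs^2\omega_s$.

Each bound in Steps 4 and 5 concerns one range of $\omega$. Whenever that range meets $I_s$, the bound is of the order of the right side of (17). This proves (17) and the theorem. $\Box$

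## References

Beran, R. and Dümbgen, L. (1998), "Modulation of estimators and confidence sets," *Annals of Statistics*, 26, 1826–1856.

Cavalier, L., Golubev, G. K., Picard, D. and Tsybakov, A. B. (2002), "Oracle inequalities for inverse problems," *Annals of Statistics*, 30, 843–874.

Chen, X., Klusowski, J. M. and Tan, Y. S. (2023), "Error reduction from stacked regressions," arXiv:2309.09880.

Comte, F. and Rebafka, T. (2010), "Adaptive density estimation in the pile-up model involving measurement errors," arXiv:1011.0592. Journal version: *Electronic Journal of Statistics*, 6 (2012), 2002–2037.

Comte, F. and Rebafka, T. (2016), "Nonparametric weighted estimators for biased data," *Journal of Statistical Planning and Inference*, 174, 104–128.

Comte, F., Rozenholc, Y. and Taupin, M.-L. (2006), "Penalized contrast estimator for adaptive density deconvolution," *Canadian Journal of Statistics*, 34, 431–452.

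Efromovich, S. (2008), "Adaptive estimation of and oracle inequalities for probability densities and characteristic functions," *Annals of Statistics*, 36, 1127–1155.

Fan, J. (1991), "On the optimal rates of convergence for nonparametric deconvolution problems," *Annals of Statistics*, 19, 1257–1272.

Gill, R. D. and Levit, B. Y. (1995), "Applications of the van Trees inequality: a Bayesian Cramér–Rao bound," *Bernoulli*, 1, 59–79.

Hall, P. and Heyde, C. C. (1980), *Martingale Limit Theory and Its Application*, Academic Press.

Massart, P. (1990), "The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality," *Annals of Probability*, 18, 1269–1283.

Montgomery, H. L. (1994), *Ten Lectures on the Interface between Analytic Number Theory and Harmonic Analysis*, American Mathematical Society.

Navarro, F., Chesneau, C. and Fadili, J. (2012), "On adaptive wavelet estimation of a class of weighted densities," arXiv:1207.1056.

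Pinsker, M. S. (1980), "Optimal filtering of square-integrable signals in Gaussian noise," *Problems of Information Transmission*, 16, 120–133.

Rebafka, T., Roueff, F. and Souloumiac, A. (2011), "Information bounds and MCMC parameter estimation for the pile-up model," *Journal of Statistical Planning and Inference*, 141, 1–16.

Schipper, M. (1996), "Optimal rates and constants in $L_2$-minimax estimation of probability density functions," *Mathematical Methods of Statistics*, 5, 253–274.
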